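# A SHORT PROOF OF CONSISTENCY FOR CONSTRAINED CANONICAL CORRELATION

Claude

*Autonomous unpublished manuscript*

Sparse directions make a dimension reduction easier to interpret. The constrained canonical correlation ($C^3$) method of Zhou and He [*Ann. Statist.* **36** (2008) 1649–1668] seeks them by placing an $L_1$ bound on the canonical directions between the predictors and a spline basis of the response. We give a short, self-contained proof of their consistency theorem. The trace of a projection controls the spline fit, and Bessel's inequality then identifies all of the directions at once. The proof needs two moments instead of four, and allows $o(n)$ knots instead of $o(n^{2/3})$. It also shows that variable filtering retains every relevant variable. An example shows that a further assertion, on the limiting distribution after re-estimation, needs qualification.

**1. Introduction.** In a regression of $y$ on $x\in\mathbb R^p$, a few linear combinations of $x$ may carry most of the information about $y$. Sliced inverse regression, introduced by [7], finds such combinations from the covariance matrix of $E(x|y)$. The canonical correlation (CANCOR) method of [4] estimates the same matrix with splines in place of slices. The $C^3$ method of Zhou and He [10] shrinks each CANCOR direction in $L_1$ norm for as long as little correlation is lost. A different sparse estimator is studied in [2], where root-$n$ convergence of the matrix estimate is taken as an assumption.

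The main theorem of [10], their Theorem 1, states that the constrained directions are consistent. Its proof, the only one we know, takes the convergence of the CANCOR matrix from the arguments of [4]. It then proceeds by induction on the directions and by contradiction along nested subsequences. On the way, it constructs data-dependent spline transformations of $y$, rescales them, and passes from their sample covariances to their population covariances.

Here the spline transformation is removed at the outset by the Cauchy–Schwarz inequality, which leaves a question about one $p\times p$ matrix. We prove that this matrix converges, without using [4] or any bound on a spline Gram matrix. One inequality then gives the convergence of all the directions.

The ingredients have familiar sources. The first step is the usual bias and variance calculation for least squares, as in Chapter 11 of [5], with a truncation to allow unbounded conditional variances. The spline approximant is the elementary one in Chapter XII of [3]. The second step is closest to the curvature lemmas of Vu and Lei ([8], Lemma 3.2.1; [9], Lemma 4.2), which bound the distance to a leading eigenspace by the loss in a quadratic objective. The use of distinct weights to separate individual eigenvectors appears in [1], and the expansion of squares resembles that of [6].

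Section 2 describes the estimates and states the theorem. Section 3 treats variable filtering, Section 4 gives the example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Constrained canonical correlation.

2.1. *CANCOR as a projection.* Let $(X_s,Y_s)$, $s=1,\ldots,n$, be independent copies of $(x,y)$, where $y\in[a,b]$ and $p$ is fixed. Suppose that $\Sigma_{xx}=\operatorname{Cov}(x)>0$, and put
$$g(y)=E(x|y),\qquad M=\Sigma_{xx}^{-1/2}\operatorname{Cov}[g(y)]\,\Sigma_{xx}^{-1/2}.$$
Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $M$, with orthonormal eigenvectors $\eta_i$, and set $\lambda_{p+1}=0$. The population canonical correlations and directions are $\gamma_i=\lambda_i^{1/2}$ and $\beta_i=\Sigma_{xx}^{-1/2}\eta_i$. Directions are determined only up to sign, so their convergence always refers to a suitable choice of signs. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

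Fix a spline order $m$, and take $k_n$ internal knots, which may depend on $Y_1,\ldots,Y_n$. Let $h_n$ be the length of the longest interval into which they divide $[a,b]$. There are $q=m+k_n$ B-splines $\pi_1,\ldots,\pi_q$. We use only three of their basic properties [3]: they are nonnegative, they sum to one, and each vanishes outside an interval of length at most $mh_n$.

Let $\pi=(\pi_1,\ldots,\pi_{q-1})^T$. Let $X$ and $\Pi$ have rows $X_s^T$ and $\pi(Y_s)^T$, and let $X^*$ and $\Pi^*$ be their centered versions. The sample covariance matrices $\hat\Sigma_{xx}$, $\hat\Sigma_{\pi x}$ and $\hat\Sigma_{\pi\pi}$ have divisor $n$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $q$ vectors $(\pi_j(Y_s))_{s\le n}$. This span contains the constant vectors. Define
$$\hat V=n^{-1}X^{*T}PX^*,\qquad \hat\Delta_n=\hat\Sigma_{xx}^{-1/2}\hat V\hat\Sigma_{xx}^{-1/2}.$$
CANCOR is the canonical correlation analysis of $\Pi$ and $X$. Its squared correlations $\hat\gamma_i^2$ are the ordered eigenvalues of $\hat\Delta_n$, and its directions are $\hat\beta_i=\hat\Sigma_{xx}^{-1/2}\hat\eta_i$, where the $\hat\eta_i$ are corresponding orthonormal eigenvectors.

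If $\alpha^T\hat\Sigma_{\pi\pi}\alpha=1$, then $\Pi^*\alpha$ has length $\sqrt n$ and lies in the range of $P$. By the Cauchy–Schwarz inequality, for every $\beta$,
$$(\alpha^T\hat\Sigma_{\pi x}\beta)^2=n^{-2}\{(\Pi^*\alpha)^TPX^*\beta\}^2\le\beta^T\hat V\beta. \tag{1}$$

2.2. *The constrained estimates.* The pairs $(\hat\alpha_i^c,\hat\beta_i^c)$ of [10] are obtained successively from the following problem, whose maximum is denoted by $\hat\gamma_i^c$.

PROBLEM 1. Maximize $\alpha^T\hat\Sigma_{\pi x}\beta$ subject to
$$\alpha^T\hat\Sigma_{\pi\pi}\alpha=\beta^T\hat\Sigma_{xx}\beta=1,\qquad \|\beta\|_{L_1}\le t,$$
$$\alpha^T\hat\Sigma_{\pi\pi}\hat\alpha_l^c=\beta^T\hat\Sigma_{xx}\hat\beta_l^c=0\quad(l<i).$$

Call $t$ *acceptable* if the problem is feasible and its maximum is at least
$$\tanh\bigl(\operatorname{artanh}\hat\gamma_i-\kappa/\sqrt{n-3}\bigr),$$
where $\kappa>0$ is a fixed normal quantile. The search starts at $t_0=\|\hat\beta_i\|_{L_1}$, lowers $t$ in steps of a fixed size $\Delta t>0$, and returns the solution at the last acceptable value before the first failure.

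Since $\tanh$ is 1-Lipschitz, $\hat\gamma_i^c\ge\hat\gamma_i-\kappa/\sqrt{n-3}$. Both correlations lie in $[0,1]$, so (1) gives
$$\hat\beta_i^{cT}\hat V\hat\beta_i^c\ \ge\ (\hat\gamma_i^c)^2\ \ge\ \hat\gamma_i^2-2\kappa/\sqrt{n-3}. \tag{2}$$

2.3. *Consistency.* Only (2) and the orthonormality of the directions matter for consistency, and we state the theorem accordingly.

THEOREM 1. *Assume that $\Sigma_{xx}>0$, that $\gamma_1>\cdots>\gamma_K>\gamma_{K+1}$, and that the following conditions hold.*

*$B_1$: $E\|x\|^2<\infty$, and $g$ is continuous on $[a,b]$.*

*$B_2$: $k_n=o(n)$ and $h_n\xrightarrow{P}0$.*

*Let $\tilde\beta_1,\ldots,\tilde\beta_K$ be random vectors that satisfy, with probability tending to one,*
$$\tilde\beta_i^T\hat\Sigma_{xx}\tilde\beta_j=\delta_{ij},\qquad \tilde\beta_i^T\hat V\tilde\beta_i\ge\hat\gamma_i^2-\epsilon_n\qquad(i,j\le K), \tag{3}$$
*where $\epsilon_n\to0$. Then $\tilde\beta_i\xrightarrow{P}\beta_i$ for $i\le K$. In particular, by (2), $\hat\beta_i^c\xrightarrow{P}\beta_i$ for $i\le K$.*

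This contains Theorem 1 of [10]. There $\gamma_K>0$ and the nonzero eigenvalues of $M$ are assumed distinct, which gives our eigenvalue condition. The other assumptions there are:

- $A_1$: $y$ has a density bounded away from zero and infinity on $[a,b]$;
- $A_2$: $k_n\to\infty$ and $k_n=o(n^{2/3})$;
- $A_3$: $E\|x\|^4<\infty$;
- $A_4$: $g$ has a bounded derivative.

These imply $B_1$ and $k_n=o(n)$. The placement of the knots is left implicit in [10], and $h_n\xrightarrow{P}0$ says only that they fill out the interval. For equally spaced or quasi-uniform knots, it follows from $A_2$. For knots at equally spaced sample quantiles, the Glivenko–Cantelli theorem bounds the largest probability of a knot interval by $1/(k_n+1)+o_P(1)$, and $A_1$ converts this into a bound on $h_n$.

The definition of $\hat\beta_i^c$ presumes that the starting value $t_0$ is acceptable. For $i\ge2$ this is not automatic, since $\hat\beta_i$ need not be orthogonal to the earlier constrained directions. The first assertion of Theorem 1 settles this point as well.

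COROLLARY 1. *Under the assumptions of Theorem 1, with probability tending to one, the search with fixed $\Delta t$ finds $t_0$ acceptable and returns the $i$th CANCOR pair, for every $i\le K$.*

**3. Variable filtering and final estimates.** For $d=0,\ldots,p$, the filter of [10] keeps the $d$ coordinates of $\hat\beta_i^c$ that are largest in absolute value. By projection and normalization, it forms a vector $\hat\beta_i(d)$ supported on those coordinates. This vector is either zero or satisfies
$$\hat\beta_i(d)^T\hat\Sigma_{xx}\hat\beta_i(d)=1,\qquad \hat\beta_i(d)^T\hat\Sigma_{xx}\hat\beta_l^c=0\quad(l<i),$$
and $\hat\beta_i(p)=\hat\beta_i^c$. The number $d_0$ of selected variables minimizes
$$BIC(d)=n\log(1-r_d^2)+d\log n,\qquad r_d=\hat\alpha_i^{cT}\hat\Sigma_{\pi x}\hat\beta_i(d).$$
The next result is Theorem 2(i) of [10], under the weaker conditions.

THEOREM 2. *Under the assumptions of Theorem 1, with probability tending to one, the variables selected for direction $i$ include all those with nonzero coefficients in $\beta_i$, for every $i\le K$.*

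The final estimate $\hat\beta_i^f$ is obtained by refitting CANCOR on the union of the selected variables and setting to zero the coordinates not selected for direction $i$. By Theorem 2, with probability tending to one it equals the refitted direction on the support of $\beta_i$, so the two share any limiting distribution there. Each other coordinate is either the refitted one or zero, and so has no larger absolute error.

These are the two conclusions of Theorem 2(ii) of [10], provided that the comparison is with the *refitted* CANCOR estimate. If it is with CANCOR on all $p$ variables, the equality of limiting distributions can fail, as we show next. We make no claim about a comparison with CANCOR on the true set of relevant variables.

**4. Example.** This section is not used in the proofs. Let $y$ be uniform with mean 0 and variance $1/2$, let $e\sim N(0,1/2)$ and $w\sim N(0,1)$, all independent, and put
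$$x_1=y+e,\qquad x_2=(x_1+w)/\sqrt2.$$
Then $\lambda_1=1/2$, $\lambda_2=0$ and $\beta_1=(1,0)^T$. Take $\lfloor n^{1/3}\rfloor$ equally spaced knots. Conditions $A_1$–$A_4$ hold, as do the additional conditions $k_n^2/n\to0$ and $k_n^4/n\to\infty$ of Theorem 2(ii) of [10].

Let $U$ and $W$ be the centered data vectors of $x_1$ and $w$, and let $\hat\sigma=\|U\|/\sqrt n$. Write $F=X^*\hat\beta_1=\theta U+\phi W$, so that the first coordinate of $\hat\beta_1$ is $\hat\beta_{1,1}=\theta-\phi$. By Theorem 1 and its proof, $(\theta,\phi,\hat\gamma_1^2)\xrightarrow{P}(1,0,1/2)$. The eigenvector equation says that $(P-\hat\gamma_1^2I)F$ is orthogonal to $U$ and $W$. In particular,
$$\phi\,W^T(\hat\gamma_1^2I-P)W=\theta\,W^T(P-\hat\gamma_1^2I)U.$$
The vector $(2P-I)U$ is centered and has length $\|U\|$. Conditioning on the observations of $(x_1,y)$ shows that $\zeta_n=W^T(2P-I)U/\|U\|$ is standard normal and independent of $\hat\sigma$. Also $E(W^TPW)\le q=o(n)$ and $W^TU=O_P(\sqrt n)$. The last display and $\|F\|^2=n$ therefore give
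$$\sqrt n\,\phi=\zeta_n+o_P(1),\qquad \theta=1/\hat\sigma+O_P(1/n).$$

By Corollary 1, we may suppose that the filter starts from the CANCOR pair, whose response variate is $PF/\hat\gamma_1$. Then $r_2=\hat\gamma_1$ and, with probability tending to one,
$$r_1=\frac{U^TPF}{n\hat\sigma\hat\gamma_1}=\frac{\hat\gamma_1U^TF}{n\hat\sigma}=\hat\gamma_1+O_P(1/n).$$
Hence $BIC(2)-BIC(1)=\log n+O_P(1)$. Together with Theorem 2, this shows that with probability tending to one only $x_1$ is selected, and $\hat\beta_{1,1}^f=1/\hat\sigma$. With $\tau^2=\operatorname{Var}(x_1^2)/4$, we obtain
$$\sqrt n(\hat\beta_{1,1}^f-1)\xrightarrow{d}N(0,\tau^2),\qquad \sqrt n(\hat\beta_{1,1}-1)\xrightarrow{d}N(0,\tau^2+1).$$
If the predictors are first scaled to sample variance one, both estimates are multiplied by $\hat\sigma$, and the limits hold with $\tau^2$ replaced by 0. In either case the limits differ, in favor of the final estimate.

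**5. Conclusion.** Any orthonormal system of directions that nearly attains the sample canonical correlations is consistent. The form of the constraint plays no part, so Theorem 1 also covers other penalties, as well as local maximizers that pass the acceptance test. The same statement handles variable filtering, because the BIC step loses only a vanishing amount of correlation.

## APPENDIX

In [10] the predictors are scaled to variance one. Scaling by sample rather than population standard deviations leaves (3) unchanged and multiplies the directions by a diagonal matrix that tends to $I$ in probability. It therefore does not affect the arguments below.

PROOF OF THEOREM 1. *Step 1: $\hat\Delta_n\xrightarrow{P}M$.* We may assume $E(x)=0$. Let $G$ have rows $g(Y_s)^T$, and write
$$PX-G=P(X-G)-(I-P)G.$$

For the first term, condition on $Y_1,\ldots,Y_n$. Then $P$ is fixed, and the rows of $X-G$ are independent with mean zero. Put $v(y)=E(\|x-g(y)\|^2\,|\,y)$, which is integrable. Since $0\le P_{ss}\le1$ and $\sum_sP_{ss}\le q$, we have for every $c>0$
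$$\frac1nE\|P(X-G)\|^2=\frac1nE\sum_{s=1}^nP_{ss}v(Y_s)\le\frac{cq}{n}+E\{v(y)-c\}_+ .$$
Letting $n\to\infty$ and then $c\to\infty$ shows that the left side tends to zero.

For the second term, choose $\xi_j$ in the support of $\pi_j$. The spline $\sum_{j\le q}g(\xi_j)\pi_j(y)$ is a weighted average of values of $g$ at points within $mh_n$ of $y$. The least squares fit $PG$ is at least as close to $G$ as this spline is, so by uniform continuity
$$n^{-1/2}\|(I-P)G\|\le\sup_{|y-y'|\le mh_n}\|g(y)-g(y')\|\xrightarrow{P}0.$$

Thus $\|PX-G\|=o_P(\sqrt n)$, while $\|G\|=O_P(\sqrt n)$. By the law of large numbers,
$$\hat V=n^{-1}(PX)^T(PX)-\bar X\bar X^T=n^{-1}G^TG+o_P(1)\xrightarrow{P}\operatorname{Cov}[g(y)]$$
and $\hat\Sigma_{xx}\xrightarrow{P}\Sigma_{xx}$. Hence $\hat\Delta_n\xrightarrow{P}M$, and $\hat\gamma_i^2\xrightarrow{P}\lambda_i$ by continuity of eigenvalues.

*Step 2: The directions.* On the event (3), the vectors $u_i=\hat\Sigma_{xx}^{1/2}\tilde\beta_i$, $i\le K$, are orthonormal, and $u_i^T\hat\Delta_nu_i\ge\hat\gamma_i^2-\epsilon_n$. By Step 1, $u_i^TMu_i\ge\lambda_i-o_P(1)$. Put
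$$\mu_j=(\lambda_j-\lambda_{K+1})_+,\qquad N=\sum_{j=1}^p\mu_j\eta_j\eta_j^T.$$
(When $K$ is the rank of $M$, $N$ is simply $M$.) Since $N-(M-\lambda_{K+1}I)$ is positive semidefinite, $u_i^TNu_i\ge\mu_i-o_P(1)$. Bessel's inequality gives $\sum_{i\le K}\|Nu_i\|^2\le\|N\|^2=\sum_{i\le K}\mu_i^2$. Expanding the squares, we get
$$\sum_{i\le K}\|Nu_i-\mu_iu_i\|^2\le2\sum_{i\le K}\mu_i(\mu_i-u_i^TNu_i)\le o_P(1).$$
The left side equals $\sum_{i\le K}\sum_{j\le p}(\mu_j-\mu_i)^2(\eta_j^Tu_i)^2$. For $i\le K$ and $j\ne i$ we have $\mu_j\ne\mu_i$, and therefore $\eta_j^Tu_i\xrightarrow{P}0$. As $u_i$ is a unit vector, choosing its sign so that $\eta_i^Tu_i\ge0$ gives $u_i\xrightarrow{P}\eta_i$. Hence $\tilde\beta_i=\hat\Sigma_{xx}^{-1/2}u_i\xrightarrow{P}\beta_i$. $\square$

PROOF OF COROLLARY 1. Suppose that the claim holds for all $l<i$, and work on that event. The $i$th CANCOR pair then solves Problem 1 without the $L_1$ bound and is feasible at $t_0$. So $t_0$ is acceptable, and $\hat\beta_i^c$ is defined and satisfies (2).

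Both the first $i$ constrained directions and the first $i$ CANCOR directions satisfy (3), with $i$ in place of $K$. Thus $\|\hat\beta_i^c\|_{L_1}$ and $t_0$ both tend to $\|\beta_i\|_{L_1}$ in probability, and the probability of returning a value $t\le t_0-\Delta t$ tends to zero. At $t_0$ the maximizing variates are those of CANCOR, up to sign, because $\hat\gamma_i^2$ is a simple positive eigenvalue with probability tending to one. $\square$

PROOF OF THEOREM 2. The inequality $BIC(d_0)\le BIC(p)$ gives $1-r_{d_0}^2\le n^{p/n}(1-r_p^2)$. Since $r_p=\hat\gamma_i^c$, it follows from (1) and (2) that
$$\hat\beta_i(d_0)^T\hat V\hat\beta_i(d_0)\ge r_{d_0}^2\ge\hat\gamma_i^2-\frac{2\kappa}{\sqrt{n-3}}-(n^{p/n}-1).$$
The right side tends in probability to $\lambda_i>0$. So, with probability tending to one, $\hat\beta_i(d_0)$ is nonzero and $\hat\beta_1^c,\ldots,\hat\beta_{i-1}^c,\hat\beta_i(d_0)$ satisfy (3), with $i$ in place of $K$. By Theorem 1, $\hat\beta_i(d_0)\xrightarrow{P}\beta_i$. Every nonzero coordinate of $\beta_i$ is therefore nonzero in $\hat\beta_i(d_0)$, and hence selected, with probability tending to one. $\square$
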